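# Selfish Channel Selection in Rayleigh-Fading Interference Channels: Existence Thresholds and the Worst Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ links share $N$ resource elements and each link selects the element that maximizes its own rate. Bistritz and Leshem showed that this game has very poor pure Nash equilibria when every collision is worse than every free element. We ask how much interference it takes for selfish selection to fail. We study i.i.d. Rayleigh fading with a common mean signal-to-noise ratio $S$ and a common mean interference-to-noise ratio $\rho$, both of which may depend on $N$.

Equilibria disappear and then reappear as $\rho$ grows. If $\rho\ln N\to0$, a pure equilibrium exists with probability $\exp(-N(\rho\ln N)^3/24)+o(1)$. If $\rho\ln N\to\infty$, one exists with probability tending to one. If in addition $\rho\le N^{2-\delta}$, the mean rate of the worst equilibrium is asymptotic to $\log_2(1+Sy_*)$, where $y_*e^{y_*}=N/(\rho\ln(N^2/\rho))$. Hence, for fixed $S$ and $\rho$, all pure equilibria are asymptotically optimal. If $S$ is proportional to $\rho$ and $\rho\ln N\to\infty$, the pure price of anarchy is at most $2+o(1)$, and this is tight.

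**Index Terms:** Frequency-selective fading, channel allocation, random games, price of anarchy, phase transitions.

## I. Introduction

The simplest distributed rule for channel allocation lets every link use the resource element (RE) on which its own rate is highest. Bistritz and Leshem [1] call the resulting game the Naive Frequency-Selective Interference Game (Naive-FSIG). They analyze it under a strong interference condition, which makes every perfect matching of users to REs a pure Nash equilibrium (PNE). Some of these matchings are very bad. This motivates their designed game, the M-FSIG, whose equilibria are all asymptotically optimal.

The strong interference condition requires each user to prefer his worst RE, when free, to his best RE shared with his weakest interferer. Under Rayleigh fading this fails in large networks at every fixed interference-to-noise ratio (INR). Outside that condition, [1] does not determine how good selfish equilibria are, or whether they exist. We therefore ask at which interference levels the selfish utility needs to be replaced.

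### A. Contributions of this paper

We consider $N$ users, $N$ REs, i.i.d. Rayleigh fading and the unweighted sum-rate. For a fixed signal-to-noise ratio (SNR) $S$, the following statements hold with probability tending to one. Here $\delta,c>0$ and $0<\kappa<1$ are constants.

| Mean INR $\rho$ | Pure equilibria of the Naive-FSIG |
|---|---|
| $\rho\ll N^{-1/3}/\ln N$ | exist |
| $N^{-1/3}/\ln N\ll\rho\ll1/\ln N$ | do not exist |
| $1/\ln N\ll\rho\le N^{1-\delta}$ | exist, and all are asymptotically optimal |
| $\rho=Ne^{-(\ln N)^\kappa}$ | exist, with price of anarchy $1/\kappa+o(1)$ |
| $\rho\sim cN/\ln N$ | exist, with worst mean rate $\log_2(1+Sy)+o(1)$, where $ye^y=1/c$ |
| $\rho\gg N/\ln N$ | exist, with worst mean rate $o(1)$ |

*1) Existence of equilibria.* Channel selection games have a PNE when there are two users and two channels [3], and in the multiple access setting, which has a potential function [4]. In general, best responses can cycle; see the three-user water-filling example in [5]. For large networks with geometric path loss and no small-scale fading, [2] proves convergence to *approximate* equilibria with good performance. We treat exact equilibria under small-scale fading. We locate two thresholds and find the limit law at the first.

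The closest phenomenon we know is the double phase transition found by Daskalakis, Dimakis and Mossel [6] for graphical games with independent payoff tables, as the density of the graph grows. Excluding equilibria by a small local obstruction is their idea, and it is also used in [7]. In our game every user can interfere with every other, and payoffs in different profiles are strongly dependent. We must therefore show that the rest of the network cannot repair the obstructions.

*2) The worst equilibrium.* We determine the worst sum-rate to first order for every SNR sequence, when $1/\ln N\ll\rho\le N^{2-\delta}$. At fixed SNR, the collapse found in [1] occurs from $\rho\approx N/\ln N$ onward. For $1/\ln N\ll\rho\le N^{1-\delta}$, the unmodified game already has the first-order guarantee of the M-FSIG. We also show that, in this model, raising a common transmission power costs at most a factor of two asymptotically.

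### B. Outline

Section II gives the model. Sections III and IV treat existence when $\rho\ln N\to0$ and when $\rho\ln N\to\infty$. Section V evaluates the worst equilibrium, and Section VI concludes. The two longest proofs are in the appendices.

## II. System Model

### A. Channel gains and the game

There are $N$ users and $N$ REs. Let $X_{n,k}$ be the normalized direct power gain of user $n$ on RE $k$. Let $G_{m,n,k}$ be the normalized power gain from transmitter $m$ to receiver $n\ne m$ on RE $k$. All of these variables are independent and exponential with mean one. The mean SNR is $S=S_N>0$ and the mean INR is $\rho=\rho_N>0$.

**Definition II.1 (Naive-FSIG [1]).** Each user $n$ chooses an RE $a_n$ and receives the utility

$$R_n(\mathbf a)=\log_2\bigl(1+SY_n(\mathbf a)\bigr),\qquad Y_n(\mathbf a)=\frac{X_{n,a_n}}{1+\rho\sum_{m\ne n:\,a_m=a_n}G_{m,n,a_n}}.$$

The set $\mathcal P_e$ of PNE does not depend on $S$. We write

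$$\theta=\rho\ln N,\qquad Z_{n,k}=Ne^{-X_{n,k}}.$$

The variables $Z_{n,k}$ are i.i.d. uniform on $(0,N)$, and small values correspond to good REs.

### B. Performance and conventions

The sum-rate is $W(\mathbf a)=\sum_nR_n(\mathbf a)$. The pure price of anarchy (PPoA) is $\max_{\mathbf a}W(\mathbf a)/\min_{\mathbf a\in\mathcal P_e}W(\mathbf a)$.

"Whp" means with probability tending to one, and limits of random quantities are in probability. Inequalities are asserted for large $N$, and $c,c',C$ denote positive constants. Whp all $X_{n,k}\le3\ln N$, which we use without comment. We use the standard Chernoff and bounded differences inequalities [8].

### C. The best response of one user

**Lemma II.2.** Fix a profile $\mathbf a$. Let $B_n$ be the event that $a_n$ is a best response, and put

$$\varphi(t)=\frac{(N-1)e^{-t}}{1+\rho t}.$$

The pairs $(\mathbf 1_{B_n},Y_n)$ are independent over $n$. Moreover $\Pr(Y_n>t)\le e^{-t}$, and, with $f_n$ the density of $Y_n$,

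$$f_n(t)\le e^{-t}+\frac{\varphi(t)}{(N-1)t},\qquad \Pr(B_n\mid Y_n=t)\le e^{-\varphi(t)}.$$

*Proof.* The pair $(\mathbf 1_{B_n},Y_n)$ depends only on the gains into receiver $n$. On an RE with $\ell$ other users, user $n$ would obtain more than $t$ with probability $e^{-t}(1+\rho t)^{-\ell}$, independently over REs. Differentiating and using $\ell\rho t\le(1+\rho t)^\ell$ gives the density bound. The other $N-1$ REs carry at most $N-1$ users. By Jensen's inequality, their probabilities of offering more than $t$ sum to at least $\varphi(t)$. ∎

## III. Weak Interference Can Destroy All Pure Equilibria

**Theorem III.1 (Weak Interference).** If $\theta\to0$, then

$$\Pr(\mathcal P_e\ne\emptyset)=\exp\left(-\frac{N\theta^3}{24}\right)+o(1).$$

The obstruction is an RE wanted by three users, each of whom leaves it exactly when the next one is present. We first show that few users can move far from their best RE. We then count the obstructions.

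Put $\tau=\max\{\theta,N^{-1/3}\}$, $H=\ln^2(1/\tau)$ and $\gamma=\tau H^2$, so that $H\to\infty$ and $\gamma\to0$. The *list* of user $n$ is

$$\mathcal L_n=\{k:X_{n,k}\ge\max_lX_{n,l}-\gamma\}.$$

By memorylessness,

$$\Pr(|\mathcal L_n|\ge r)=(1-e^{-\gamma})^{r-1},\qquad 1\le r\le N.\tag{1}$$

Also, the gap between a user's two largest gains is exponential with mean one and is independent of his lower order statistics.

**Lemma III.2.** Let $\theta\to0$. Whp, in every PNE at most $\tau^4N$ users are off their lists. If $\theta=O(N^{-1/3})$, then whp $\mathcal P_e$ is exactly the set of PNE of the game in which users are restricted to their lists.

*Proof.* See Appendix A. ∎

By passing to subsequences, Theorem III.1 follows from the next two propositions.

**Proposition III.3.** If $\theta\to0$ and $N\theta^3\to\infty$, then whp $\mathcal P_e=\emptyset$.

*Proof.* Here $\tau=\theta$. A *frame* consists of three users $n_1,n_2,n_3$ with the same best RE $k$ and distinct second-best REs, such that no other user has any of these four REs among his top two. Frames are disjoint, and their expected number is $(e^{-8}/6+o(1))N$. Changing one user's top two REs changes this number by a bounded amount. So whp there are at least $cN$ frames.

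Write $x_i+\Delta_i>x_i>x_i'$ for the three largest gains of $n_i$. Call the frame *cyclic* if, for each $i$ modulo 3,

$$0.9\le\frac{x_i}{\ln N}\le1.1,\quad\theta\le\Delta_i\le2\theta,\quad x_i-x_i'>\gamma,\quad G_{n_{i+1},n_i,k}\ge3,\quad G_{n_{i-1},n_i,k}\le\tfrac12.$$

Given all top-two choices, frames are cyclic independently, each with probability at least $c\theta^3$.

Call a frame *spoiled* if an outside user has one of its REs on his list. By (1) and symmetry, this has conditional probability $O(\gamma)$, independently of whether the frame is cyclic. By the Chernoff and Markov inequalities, whp there are at least $c'N\theta^3$ cyclic unspoiled frames.

Suppose that a PNE exists. By Lemma III.2, at most $2N\theta^4$ frames contain an off-list user or an RE used by one. So in some cyclic frame the three users are on their top two REs and meet no outsider.

There, $n_i$ prefers $k$ exactly when $\Delta_i>\rho x_iI$, where $I$ is his normalized interference on $k$. By the definition of a cyclic frame, $n_i$ is on $k$ if and only if $n_{i+1}$ is not. This is impossible around a cycle of length three. ∎

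**Proposition III.4.** If $N\theta^3\to z<\infty$, then $\Pr(\mathcal P_e\neq\emptyset)\to e^{-z/24}$.

*Proof.* Now $\gamma=\Theta(N^{-1/3}\ln^4N)$, and by Lemma III.2 we may restrict users to their lists. Call a user *flexible* if $|\mathcal L_n|\ge2$, and join each flexible user to the REs on his list. The restricted game splits over the components of this graph.

*Components.* For fixed $r$, a list contains a given $r$-set with probability $O(\gamma^{r-1}N^{-r})$. Give a connected subgraph whose users have degrees $r_i\ge2$ the weight $w=\sum_i(r_i-1)$. For fixed $w$, the expected number of such trees is $O(N\gamma^w)$. The expected number of such subgraphs containing a cycle is $O(\gamma^w)$.

A component of weight at least four has a connected subgraph of weight four, and $N\gamma^4\to0$. So whp every component is a tree of weight at most three. It has at most two users, or it is a path with three users, or it is a *star*: three users with two-element lists sharing one RE.

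A game of two users with one common RE has a PNE. Let the first choose as if the second were absent, and let the second respond. If the first now wants to move, both are on the common RE, and his departure leaves both content.

On a path, label each user's REs left and right. Best responses are monotone in this order, so Tarski's fixed point theorem [9] gives a PNE.

Only stars remain. The number of flexible users listing a given RE is binomial with mean $(2+o(1))\gamma$. Since $N\gamma^3\to\infty$, Chebyshev's inequality shows that whp the number of stars is

$$(1+o(1))\,N(2\gamma)^3/6.\tag{2}$$

*When a star has no PNE.* Say that $i$ *avoids* $j$ if $i$ prefers his private RE when, of the other two users, only $j$ is on the center. If the avoidance relation is exactly a directed 3-cycle, there is no PNE, as before.

Conversely, suppose there is no PNE. By the two-user case, nobody has a dominant strategy. So each user prefers the center when the other two are absent, and leaves it when both are present. Then placing $i$ alone on the center is a PNE if both others avoid $i$. Placing $i$ and $j$ there is a PNE if neither avoids the other. Hence every pair carries an arc and every in-degree is at most one, which forces a directed 3-cycle.

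*The probability of a 3-cycle.* Condition on the lists. Whp no RE is on more than $\ln N$ lists. The preferences of different users are conditionally independent.

Consider a star user with center $k$ and private RE $k'$. Let $\xi=X_{n,k}-X_{n,k'}$ and $x=\min\{X_{n,k},X_{n,k'}\}$. Up to total variation distance $O(\gamma)$, $\xi$ is uniform on $[-\gamma,\gamma]$ and independent of $x$, and $x$ is the second largest of $N$ exponentials. The latter has mean $(1+o(1))\ln N$.

Let $J$ and $J'$ be his normalized interference from inflexible users on $k$ and $k'$, and let $I$ be that from the other star users on $k$. He prefers $k$ exactly when

$$\xi>t(I):=\frac{\rho x\,(J+I-J')}{1+\rho\min\{J+I,J'\}}.$$

Except with probability $O(1/N)$, we have $x\le3\ln N$ and $J,J',I\le\ln^3N$. In that range $|t|<\gamma$ and $t'(I)=(1+o(1))\rho x$.

For independent unit exponentials, $E(G-G')_+=1/2$. So he avoids one specified neighbor and not the other with probability $(1+o(1))\theta/(4\gamma)+O(\gamma)$. There are two orientations of the cycle. Thus stars lack a PNE independently, each with probability

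$$(2+o(1))\left(\frac{\theta}{4\gamma}\right)^3+O(\gamma)=o(1).$$

By (2), these probabilities sum to $z/24+o(1)$. ∎

## IV. Stronger Interference Restores Pure Equilibria

**Theorem IV.1 (Existence).** If $\theta\to\infty$, then whp there is a PNE that is a perfect matching and in which all but $o(N)$ users have $Y_n\ge\ln N-\ln\ln N$.

The idea is to promise each user a gain, and to allow an occupant on an RE only if his interference deters everyone who might want it. Once the promises are fixed, stability is a property of individual user-RE pairs. Finding an equilibrium then becomes a matching problem.

**Definition IV.2.** For a positive vector $b=(b_n)$, let $\lambda_{n,k}(b)=\max\{0,\ln(b_n/Z_{n,k})\}$. The pair $(m,k)$ is *$b$-safe* if

$$G_{m,n,k}\ge\frac2\theta\,\lambda_{n,k}(b)\quad\text{for all }n\ne m.$$

**Lemma IV.3.** If all $b_n\le\sqrt N$, then every perfect matching of $b$-safe pairs $(m,k)$ with $Z_{m,k}\le b_m$ is a PNE.

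*Proof.* User $n$ obtains at least $y_n=\ln(N/b_n)\ge\frac12\ln N$. If $m\neq n$ occupies $k$, then $X_{n,k}\le y_n+\lambda_{n,k}(b)\le y_n(1+\rho G_{m,n,k})$. So moving to $k$ gives $n$ at most $y_n$. ∎

A common value $b_n=b$ gives a mean degree of about $be^{-2b/\theta}=O(\theta)$. This is below the matching threshold $\ln N$ when $\rho$ is small, so we choose the promises adaptively.

Let $D=\lfloor\min\{\theta^{1/4},\ln N\}\rfloor$, so that $D\to\infty$. A *vertex* is a user or an RE. A vertex is *$(b,\sigma)$-poor* if it lies in fewer than $0.8D$ $b$-safe pairs with $Z\le\sigma$.

Each vertex $v$ has a *level* $s_v\in\{D,2D,4D,\dots\}$. For an RE $k$ and a user $n$, set

$$z_k=s_k,\qquad z_n=\max\bigl(\{s_n\}\cup\{Z_{n,k}:Z_{n,k}\le s_k\}\bigr).$$

Write $z=(z_n)$ for the vector indexed by users.

> **Algorithm 1.** Start with all levels equal to $D$. While some vertex $v$ is $(z,z_v)$-poor, take the first such $v$ and raise $s_v$ to the smallest level greater than $z_v$.

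Raising a level gives one vertex more candidates, but it can make other pairs unsafe. The main step is to show that this cascade stays small.

**Proposition IV.4.** If $\theta\to\infty$, then whp Algorithm 1 stops, with all $z_v\le N^{1/50}$ and $\sum_{v:z_v>D}z_v^2\le N$.

*Proof.* See Appendix B. ∎

*Proof of Theorem IV.1.* Take the final state, and consider the graph of $z$-safe pairs $(n,k)$ with $Z_{n,k}\le z_n$. Since $Z_{n,k}\le z_k$ implies $Z_{n,k}\le z_n$, every vertex $v$ has at least $0.8D$ edges with $Z\le z_v$. We check Hall's condition from both sides, as in [10].

If there is no perfect matching, some set of $q+1$ vertices on one side has at most $q$ neighbors, where $1\le q\le N/2$. So there are $q$-sets $A,B$ on opposite sides such that $B$ contains all neighbors of $A$.

Put $\alpha=q/N$ and $\sigma=D/\sqrt{2\alpha}\ge D$. At most $N/\sigma^2=2q/D^2$ vertices have $z_v>\sigma$. Hence at least $0.75Dq$ pairs between $A$ and $B$ have $Z\le\sigma$.

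For fixed $A,B$, this count is binomial with mean $0.75Dq/u$, where $u=1.5/\sqrt{2\alpha}\ge1.5$. It reaches $0.75Dq$ with probability at most

$$\exp\bigl(-0.75Dq(\ln u-1+1/u)\bigr)\le(e/\alpha)^{-cDq}.$$

There are at most $2(e/\alpha)^{2q}$ choices of $A,B$, so the union bound over all $q$ tends to zero.

Thus whp there is a perfect matching, and it is a PNE by Lemma IV.3. All but $N/D^2$ users have $z_n=D\le\ln N$, which gives the bound on $Y_n$. ∎

## V. The Worst Equilibrium

**Theorem V.1 (Worst Equilibrium).** Let $\theta\to\infty$, and let $S=S_N>0$ be arbitrary. Then

$$\frac{\max_{\mathbf a}W(\mathbf a)}{N\log_2(1+S\ln N)}\to1.\tag{3}$$

Suppose also that $\rho\le N^{2-\delta}$ for a fixed $\delta>0$. Define $L=\ln(N^2/\rho)$, and let $y_*>0$ solve $y_*e^{y_*}=N/(\rho L)$. Then

$$\frac{\min_{\mathbf a\in\mathcal P_e}W(\mathbf a)}{N\log_2(1+Sy_*)}\to1.\tag{4}$$

Thus $y_*$ is a value of the Lambert function. To see where it comes from, note that a user held at a small gain $y$ is content with probability about $e^{-\varphi(y)}$, and that about $Ny$ REs offer him such a gain. The value $y_*$ balances these two quantities to first order.

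Under the assumptions of (4),

$$\delta\ln N\le L\le3\ln N,\qquad y_*\le\ln N,\qquad Ny_*=e^{L-y_*}/L,\qquad\rho y_*\to\infty.\tag{5}$$

For the last claim, if $\rho\le\sqrt N$ then $y_*\ge\frac13\ln N$. If $\rho>\sqrt N$, then either $y_*\ge1$ or $\rho y_*\ge N/(eL)$.

### A. No equilibrium is worse

**Proposition V.2.** Under the assumptions of (4), for each fixed $\varepsilon\in(0,1/4)$, whp every PNE satisfies $W(\mathbf a)\ge e^{-10\varepsilon}N\log_2(1+Sy_*)$.

*Proof.* Let $\psi(t)=(1-\varepsilon)\varphi(t)-\ln(1+Nt)$, a decreasing function. By Lemma II.2 and $\varphi e^{-\varepsilon\varphi}\le1/\varepsilon$, for any fixed profile

$$E\bigl[\mathbf 1_{B_n}e^{\psi(Y_n)}\bigr]\le e^{-\varepsilon\varphi(1/N)}+\int_{1/N}^\infty\Bigl(e^{-t}+\frac1{\varepsilon(N-1)t}\Bigr)\frac{dt}{Nt}\le\frac{C\ln N}N.$$

Here we used $\varphi(1/N)\ge\min\{N,N^\delta\}/4$. Multiply over users and sum over the $N^N$ profiles. By Markov's inequality, whp every PNE satisfies

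$$\sum_n\psi(Y_n)\le2N\ln\ln N\le\varepsilon NL.\tag{6}$$

Choose $\omega\to\infty$ with $\omega\le\ln N$ and $\rho y_*/\omega\to\infty$. For $t=y_*e^u\ge y_*/\omega$,

$$\varphi(t)\ge(1-\varepsilon)\frac{Ne^{-t}}{\rho t}=(1-\varepsilon)Le^{-g(u)},\qquad g(u)=u+y_*(e^u-1).$$

Since $g''\le(g')^2$, the function $e^{-g}$ is convex. So $e^{-g(u)}\ge1-(1+y_*)u$. By (5), we also have $\ln(1+Nt)\le1+L+u$. Therefore

$$\psi(t)\ge-3\varepsilon L-\beta u,\qquad\beta=1+(1-2\varepsilon)(1+y_*)L\ge L/2.\tag{7}$$

A user with $Y_n<y_*/\omega$ has $\psi(Y_n)\ge\psi(y_*/\omega)\ge\frac13L\ln\omega$. Every user has $\psi(Y_n)\ge-2\ln N$. So by (6), only $o(N)$ users have $Y_n<y_*/\omega$.

Discard these users, which preserves (6). By (7), the mean of $u_n=\ln(Y_n/y_*)$ over the remaining users is at least $-9\varepsilon$. The function $u\mapsto\log_2(1+Sy_*e^u)$ is convex and increasing, so

$$W(\mathbf a)\ge(N-o(N))\log_2(1+e^{-9\varepsilon}Sy_*).$$

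Finally, $\log_2(1+cx)\ge c\log_2(1+x)$ for $0\le c\le1$. ∎

### B. Some equilibrium is that bad

**Proposition V.3.** Let $N^\eta\le\rho\le N^{2-\delta}$ for a fixed $\eta\in(0,1]$, and fix $\varepsilon\in(0,\eta/4)$. Whp some perfect matching is a PNE and has $Y_n\le(1+2\varepsilon)y_*$ for all $n$.

*Proof.* Put $y=(1+\varepsilon)y_*$. Call $(m,k)$ *usable* if

$$y\le X_{m,k}\le y+\varepsilon y_*\qquad\text{and}\qquad G_{m,n,k}\ge\frac{(X_{n,k}-y)_+}{\rho y}\ \text{ for all }n\ne m.$$

As in Lemma IV.3, a perfect matching of usable pairs is a PNE.

Given $X$, the second condition holds independently for different pairs. Its probability is at least $e^{-\Lambda_k}$, where

$$\Lambda_k=\sum_n\frac{(X_{n,k}-y)_+}{\rho y},\qquad E\Lambda_k=\frac{Le^{-\varepsilon y_*}}{1+\varepsilon}.$$

We have $Ne^{-y}\ge N^{\eta/2}$. This is clear if $y_*\le1$, and otherwise it follows from $Ne^{-y}=\rho Ly_*e^{-\varepsilon y_*}$. For $0<t<1$,

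$$E\exp\Bigl(t\sum_n(X_{n,k}-y)_+\Bigr)\le\exp\Bigl(\frac{t}{1-t}Ne^{-y}\Bigr).$$

Hence, by the Chernoff bound, whp all $\Lambda_k\le\mu:=(1-\varepsilon/4)Le^{-\varepsilon y_*}$.

The usable graph can therefore be coupled to contain, whp, a bipartite graph with independent edges of probability $p$, where

$$Np=Ne^{-y}(1-e^{-\varepsilon y_*})e^{-\mu}.$$

Along a subsequence with $y_*\to\infty$, we have $Np\ge N^{\eta/2-o(1)}$. Along one with $y_*$ bounded, (5) gives $Np\ge ce^{\varepsilon L/4}/L$. In both cases $Np-\ln N\to\infty$, which guarantees a perfect matching whp by the Erdős–Rényi theorem [11]. ∎

*Proof of Theorem V.1.* The average of $\max_kX_{n,k}$ over users is $(1+o(1))\ln N$. Jensen's inequality then gives the upper bound in (3). Theorem IV.1 gives the lower bound, and shows that whp $\mathcal P_e\ne\emptyset$.

The lower bound in (4) is Proposition V.2. For the upper bound, pass to a subsequence on which either $\rho=N^{o(1)}$ or $\rho\ge N^\eta$. In the first case $y_*\sim\ln N$, and (3) suffices. In the second case apply Proposition V.3. ∎

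### C. Consequences

A perfect matching that is a PNE remains one when $\rho$ increases. We use this to pass beyond $\rho=N^{2-\delta}$.

**Corollary V.4 (Fixed SNR).** Let $S$ be fixed and $\theta\to\infty$.

1. If $\rho\le N^{1-\delta}$, then PPoA $\to1$.
2. If $\rho=Ne^{-(\ln N)^\kappa}$ with $0<\kappa<1$, then PPoA $\to1/\kappa$.
3. If $\rho\sim cN/\ln N$, the worst mean rate tends to $\log_2(1+Sy)$, where $ye^y=1/c$.
4. If $\rho\ln N/N\to\infty$, the worst mean rate tends to zero.

*Proof.* In the first three cases, respectively, $y_*=\Theta(\ln N)$, $y_*\sim(\ln N)^\kappa$ and $y_*\to y$. In the last, apply Proposition V.3 at INR $\min\{\rho,N^{3/2}\}$, where $y_*\to0$. ∎

**Corollary V.5 (Common Transmission Power).** Let $S/\rho$ be a positive constant, $\theta\to\infty$, and $\ln\rho/\ln N\to a\in[0,\infty]$. Then

$$\mathrm{PPoA}\to\begin{cases}1,&0\le a\le1,\\ a,&1\le a\le2,\\ 1+\dfrac1{a-1},&2\le a\le\infty.\end{cases}$$

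Even if $\ln\rho/\ln N$ has no limit, whp the PPoA is at most $2+o(1)$.

*Proof.* For $a<2$, use Theorem V.1. We have $y_*\sim\ln N$ if $a=0$, and $y_*=N^{-(a-1)_++o(1)}$ otherwise.

For $a\ge2$, Proposition V.3 at INR $N^{2-\delta}$ gives a PNE with all $Y_n\le N^{-1+\delta}$, for any small $\delta>0$. Conversely, in every PNE $Y_n\ge\min_kX_{n,k}$, because either user $n$ is alone or some RE is empty. Whp this minimum exceeds $1/(N\ln N)$ for all but $o(N)$ users. Compare with (3).

The last claim follows by passing to subsequences. ∎

*Remark V.6.* In our model the strong interference condition of [1] reads $\rho G_{m,n,l}\ge X_{n,l}/X_{n,k}-1$ for all $m\ne n$ and all $k,l$. It holds whp at $S=\rho=N^6$, where the PPoA tends to $6/5$. The divergence in [1, Theorem IV.3] should therefore be read with bounded SNR. Its proof passes from vanishing gains to vanishing rates, and that step fails if the condition is met by raising the power.

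## VI. Conclusion

Under i.i.d. Rayleigh fading at fixed SNR, selfish channel selection fails in two ways. For $N^{-1/3}\ll\rho\ln N\ll1$ it has no pure equilibrium. Its worst equilibrium loses a constant fraction of the optimal rate only when the INR is $N^{1-o(1)}$ or larger, provided $\rho\ln N\to\infty$. Between these regimes, and in particular at every fixed INR, exact equilibria exist and all are asymptotically optimal.

We have not determined whether equilibria exist when $\rho\ln N$ tends to a positive constant. We also make no claim about the convergence of distributed dynamics, since Algorithm 1 is a centralized proof device. Unequal path losses and correlated REs, both of which [1] allows for the M-FSIG, remain open.

## Appendix A: Proof of Lemma III.2

Call user $n$ *deep* in a profile if $Y_n<\ln(N/H)-1$. A user $m$ who is not deep has $Z_{m,a_m}\le eH$.

Call user $n$ *regular* if some RE $k$ has $Z_{n,k}\le H$, and every such $k$ satisfies

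$$\sum_{m\ne n:\,Z_{m,k}\le eH}G_{m,n,k}\le H^2/3.$$

By the Chernoff bound with parameter $1/2$, a user is irregular with probability at most $e^{-H}+He^{eH-H^2/6}\le2e^{-H}$. Put $\zeta=e^{-H/8}$. By Markov's inequality, whp at most $\zeta N/2$ users are irregular.

Suppose that $n$ is regular, $Z_{n,k}\le H$, and every other occupant $m$ of $k$ has $Z_{m,k}\le eH$. Then on $k$ user $n$ can obtain at least

$$X_{n,k}(1-\rho H^2/3)\ge X_{n,k}-\gamma.\tag{8}$$

*Step 1: fewer than $N/2$ users are deep.* For $1\le t\le\ln N$, we have $f_n(t)\le2e^{-t}$ and $\varphi(t)\ge Ne^{-t}/2$. So by Lemma II.2, for a fixed profile and $x\ge1$,

$$\Pr\bigl(B_n,\ Y_n\le\ln(N/x)\bigr)\le e^{-\varphi(1)}+\frac4Ne^{-x/2}.$$

Hence $\Pr(B_n)\le5/N$ and $\Pr(B_n,\ n\text{ deep})\le5e^{-H}/N$. The expected number of PNE with at least $N/2$ deep users is at most $N^N2^N(5/N)^Ne^{-HN/2}\to0$.

*Step 2: fewer than $\zeta N$ users are deep.* Say that user $n$ is *confined* to a set $Q$ of REs if $Q$ contains every $k$ with $Z_{n,k}\le H$. For $|Q|\le N/2$, this has probability at most $e^{-H/2}$. The probability that some $Q$ of size $q\in[\zeta N,N/2]$ confines at least $q/2$ users is at most

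$$\sum_q\Bigl(\frac{eN}q\Bigr)^q\Bigl(\frac{2eNe^{-H/2}}q\Bigr)^{q/2}\le\sum_{q\ge1}\bigl(Ce^{-H/16}\bigr)^q\to0.$$

Suppose that a PNE has $q\in[\zeta N,N/2]$ deep users, and let $Q$ be a $q$-set containing their REs. At least $q/2$ of them are regular. Each of these is confined to $Q$, since otherwise (8) gives him a profitable deviation. Whp this cannot happen.

*Step 3: few users are off their lists.* By (8), an off-list user in a PNE is irregular or has a deep user on his best RE.

Let $\ell_k$ count the users whose best RE is $k$. Since $E\sum_k\ell_k^2\le2N$, whp $\sum_k\ell_k^2\le\zeta^{-1/2}N$. By the Cauchy–Schwarz inequality, any set of at most $\zeta N$ REs contains the best RE of at most $\zeta^{1/4}N$ users. So at most $2\zeta^{1/4}N\le\tau^4N$ users are off their lists.

If $\theta=O(N^{-1/3})$, then $\tau^4N<1$ and $\zeta N<1$. So every PNE respects the lists, and all users are regular. Conversely, in any profile that respects the lists, all $Z_{m,a_m}\le e^\gamma H\le eH$. By (8), each user's best RE then beats every RE off his list. Hence a PNE of the restricted game is a PNE of the full game. ∎

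## Appendix B: Proof of Proposition IV.4

We explain each raised level by a tree of causes and then count these trees. This follows the witness trees of Moser and Tardos [12]. Stopping at an intermediate size follows Aizenman and Lebowitz [13].

### A. The probability that given vertices are poor

**Lemma B.1.** Fix $b$ with $D\le b_n\le N$ and $\sum_nb_n\le2DN$. Fix a set $T$ of at most $\sqrt N$ pairs, and let $E_T$ be the event that $Z_{n,k}\le b_n$ for all $(n,k)\in T$. Fix a vertex set $\mathcal C$ with levels $s_v\ge2D$ and $\sum_{v\in\mathcal C}s_v\le\sqrt N$. Then

$$\Pr\bigl(\text{every }v\in\mathcal C\text{ is }(b,s_v/2)\text{-poor}\mid E_T\bigr)\le2^{|T|}\prod_{\text{users }n\in\mathcal C}e^{-s_n/240}\prod_{\text{REs }k\in\mathcal C}s_k^{-110}.$$

*Proof.* Given $E_T$, the gains on different REs are independent. We use twice that a binomial variable with mean at least $0.99\nu$ is below $0.8\nu$ with probability at most $e^{-\nu/60}$.

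*REs.* Let $k\in\mathcal C$ have level $s$ and lie in $t$ pairs of $T$. Put $\Lambda=\sum_n\lambda_{n,k}(b)$. Given $Z_{n,k}\le b_n$, the variable $\lambda_{n,k}(b)$ is a unit exponential. So

$$E\bigl[e^{\Lambda/D}\mid E_T\bigr]\le2^t\prod_n\Bigl(1+\frac{b_n}{N(D-1)}\Bigr)\le2^te^3.$$

Thus $\Lambda>D^2\ln s$ has conditional probability at most $2^te^3s^{-D}$.

Given $Z$ with $\Lambda\le D^2\ln s$, the pairs at $k$ are safe independently, each with probability at least $e^{-2\Lambda/\theta}\ge s^{-2/D^2}$. Count only pairs outside $T$. The probability that $k$ is poor and $\Lambda\le D^2\ln s$ is then at most

$$\Pr\Bigl(\mathrm{Bin}\bigl(N-t,\ s^{1-2/D^2}/(2N)\bigr)<0.8D\Bigr).$$

This binomial has mean at least $0.99\nu$, where $\nu=\sqrt{sD/2}\ge D$. So $k$ is poor with probability at most $2^te^3s^{-D}+e^{-\nu/60}\le2^ts^{-220}$. These bounds multiply over the REs in $\mathcal C$.

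*Users.* Let $\nu=\sum_ms_m/2$, summed over the users in $\mathcal C$. Take an RE $k$ that meets no pair of $T$. The pair $(m,k)$ is unsafe with probability at most $(2/\theta)\sum_nb_n/N\le4D/\theta$, independently of $Z_{m,k}$.

By Bonferroni's inequality, $k$ forms a safe pair with some user $m\in\mathcal C$ having $Z_{m,k}\le s_m/2$ with probability at least

$$(1-4D/\theta)\,\nu/N-(\nu/N)^2.$$

The number of such REs is therefore binomial with mean at least $0.99\nu$. If all users in $\mathcal C$ are poor, this number is below $0.8\nu$. That has probability at most $e^{-\nu/60}=\prod_me^{-s_m/120}$.

The joint probability is at most the geometric mean of the bound for REs and the bound for users. ∎

### B. Witnesses

During Algorithm 1 the vector $z$ only increases, so pairs only lose safety. Hence a vertex with $s_v>D$ is always $(z,s_v/2)$-poor. In any state of the algorithm we use the following terms.

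- A user $n$ is *active* if $z_n>D$. His *owner* $o(n)$ is $n$ if $z_n=s_n$. Otherwise it is the RE $k$ with $Z_{n,k}=z_n\le s_k$.
- A *source* is an RE with $s_k>D$ or an active user who owns himself. Every owner is a source.
- The *scope* of an RE $k$ is $\{k\}$. The scope of a user $n$ is $\{k:Z_{n,k}\le s_n\}$.
- An active user $n$ *presses* a source $v$ if $Z_{n,k}<z_n$ for some $k$ in the scope of $v$.

The *witness* of a source $r$ is built by breadth-first search. Initially $\mathcal C=\{r\}$ and $T=\emptyset$, and $r$ is marked if it is a user. To process $v\in\mathcal C$, mark in increasing order all unmarked users who press $v$. For each such user $n$:

1. Record an RE $k$ in the scope of $v$ with $Z_{n,k}<z_n$.
2. Record $o(n)$ and its level, and add $o(n)$ to $\mathcal C$ if it is new.
3. Add $(n,k)$ to $T$. Add $(n,o(n))$ if $o(n)$ is an RE. Add $(v,k)$ if $v$ is a user.

The pairs $(n,k)$ and $(n,o(n))$ are distinct and new, whereas $(v,k)$ may already be in $T$. Finally, set $b_n=s_{o(n)}$ for marked users and $b_n=D$ for the others.

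The event $E_T$ holds by construction. If $k$ is in the scope of some $v\in\mathcal C$, then every active user with $\lambda_{n,k}(z)>0$ is marked. So $\lambda_{n,k}(z)\le\lambda_{n,k}(b)$ for all $n$. Therefore

$$E_T\text{ holds, and every }v\in\mathcal C\text{ is }(b,s_v/2)\text{-poor}.\tag{9}$$

### C. Counting witnesses

A record of the above form determines $\mathcal C$, $T$ and $b$ without reference to the gains. Say that it *occurs* if (9) holds. Put $\bar s=N^{1/50}$. Call a record *small* if its levels are at most $2\bar s$, and it has at most $N^{1/10}$ sources and at most $N^{1/10}$ marked users. Lemma B.1 applies to small records.

**Lemma B.2.** For each vertex $r$ and level $s\ge2D$, the sum of $e^{2|\mathcal C|}\Pr(\text{the record occurs})$ over small records with root $r$ at level $s$ is at most $s^{-100}$.

*Proof.* By Lemma B.1, each term is at most a product of the following factors:

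- $b_n/N$ for each pair $(n,k)\in T$;
- $8$ for each marked user other than the root;
- $e^2e^{-s_v/240}$ for each user source, and $e^2s_v^{-110}$ for each RE source.

We show by induction on depth that the total contribution of a given source of level $s$, together with its descendants, is at most $s^{-100}$.

Consider one user $n$ marked while processing $v$. His $N$ possible labels and the pair $(n,k)$ contribute $b_n$. There are three cases for his owner.

- If he owns himself at level $s'$, the total is at most $s'\cdot(s')^{-100}$.
- If his owner is a new RE of level $s'$, its label and pair contribute another $s'$. The total is at most $(s')^2(s')^{-100}$.
- If his owner is already in $\mathcal C$, the total is at most $N^{1/10}(2\bar s)^2/N$.

So, apart from the choice of $k$, one marked user contributes at most

$$x=8\Bigl(\sum_{s'\ge2D}2(s')^{-98}+4\bar s^2N^{-9/10}\Bigr)\le10^{-3}.$$

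If $j$ users are marked at $v$, their increasing order gives a factor $1/j!$.

If $v$ is an RE, then $k=v$. Its total contribution is at most $e^2s^{-110}e^x\le s^{-100}$.

If $v$ is a user, consider the $i$-th user marked at $v$. There are at most $i$ choices of $k$ with $(v,k)$ already in $T$. The other choices contribute at most $N\cdot s/N=s$. The total is at most

$$e^2e^{-s/240}\sum_{j\ge0}\frac{x^j}{j!}\prod_{i=1}^j(s+i)=e^2e^{-s/240}(1-x)^{-s-1}\le s^{-100},$$

because $s\ge2D\to\infty$. The terms with $j=0$ give the base case. ∎

### D. Completing the proof

By Lemma B.2 and a union bound over the $2N$ roots, whp no small record occurs that has $|\mathcal C|\ge\ln N$ or root level at least $\bar s$. Also, whp every vertex lies in at most $4\bar s$ pairs with $Z\le2\bar s$. Let $\mathcal E$ be the event that both statements hold.

On $\mathcal E$, suppose there is a first step after which some level is at least $\bar s$ or some witness has at least $\ln N$ sources. Let $v$ be the vertex raised in that step. It is now a source, and all levels are at most $2\bar s$.

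Draw an arc $u\to w$ between sources when $u$ owns a user who presses $w$. The sources in the witness of $r$ are exactly those with a directed path to $r$. Raising $v$ creates no source other than $v$, and creates arcs only into or out of $v$. There are at most $(4\bar s)^2$ arcs into $v$.

So every witness now has at most $(16\bar s^2+1)\ln N+1$ sources. Each source owns at most $4\bar s$ users, so all witnesses are small. By (9), this contradicts $\mathcal E$.

Hence on $\mathcal E$ all levels stay below $\bar s$, the algorithm stops, and all final witnesses are small. By Lemma B.2, the probability that $\mathcal E$ holds and $r$ ends as a source of level $s$ is at most $s^{-100}$.

Let $d_r(s)$ count the pairs at $r$ with $Z\le s$, so that $E(1+d_r(s))^2\le(s+2)^2$. Every vertex with $z_v>D$ is a source or is owned by one. Thus

$$\sum_{v:z_v>D}z_v^2\le\sum_{\text{sources }r}s_r^2\bigl(1+d_r(s_r)\bigr).$$

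By the Cauchy–Schwarz inequality, the expectation of the right side on $\mathcal E$ is at most $2N\sum_{s\ge2D}s^2(s+2)s^{-50}=o(N)$. Markov's inequality completes the proof. ∎
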